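# Sharp rates for the Gaussian approximation of deep neural networks, uniformly in the inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a Gaussian neural network (NN) of depth $L$ and width $n$ converges to a Gaussian process as $n\to\infty$. At $p$ fixed inputs, the best quantitative central limit theorems (QCLTs) have rate $n^{-1}$, but they assume non-degenerate limiting covariances and their constants depend on the inputs. We study the rate that holds uniformly in the number and position of the inputs. On the sphere $\mathbb S^{d-1}$, this is the Wasserstein rate in $L^2(\mathbb S^{d-1})$. For ReLU networks without biases, of any depth and in any dimension $d\ge2$, we prove that its exponent is exactly $\min\{1,\frac{3}{2(d-1)}\}$. For $d\ge5$ the upper and lower bounds match up to constants. For smooth activations we raise the known functional exponent from $1/8$ to any number below $1/2$, and show that $1/2$ cannot be exceeded in that class. At fixed inputs we obtain the rate $n^{-1}$ without non-degeneracy and without continuity of the activation.

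## 1 Introduction

Fix integers $d,L,n\ge1$, numbers $\sigma_w>0$ and $\sigma_b\ge0$, and a polynomially bounded Borel function $\tau:\mathbb R\to\mathbb R$. Take independent $\mathcal N(0,\sigma_w^2)$ weights and $\mathcal N(0,\sigma_b^2)$ biases. For $x\in\mathbb R^d$ and $1\le l\le L$, set
$$
f_i^{(1)}(x)=\sum_{j=1}^d w^{(0)}_{ij}x_j+b_i^{(0)},\qquad
\varphi^{(l)}_j=\tau\circ f_j^{(l)},\qquad
f_i^{(l+1)}=\frac1{\sqrt n}\sum_{j=1}^n w_{ij}^{(l)}\varphi_j^{(l)}+b_i^{(l)} .
$$
The output of the Gaussian NN is $F=f_1^{(L+1)}$. Let $\mathcal F_l$ be generated by the parameters that define the first $l$ layers. Given $\mathcal F_l$, the functions $f_i^{(l+1)}$ are i.i.d. centered Gaussian processes with covariance $A_l$, where
$$
A_0(x,y)=\sigma_b^2+\sigma_w^2\,x\cdot y,\qquad A_l=\sigma_b^2+\frac{\sigma_w^2}{n}\sum_{j=1}^n\varphi_j^{(l)}\otimes\varphi_j^{(l)} .
$$
Thus $\mathbb E[A_l\mid\mathcal F_{l-1}]=\Psi(A_{l-1})$, with $\Psi(A)=\sigma_b^2+\sigma_w^2\,\mathbb E_{z\sim\mathcal N(0,A)}[\tau(z)\otimes\tau(z)]$. Put $K_0=A_0$ and $K_l=\Psi(K_{l-1})$. As $n\to\infty$, $F$ converges in finite-dimensional distributions to $G\sim\mathcal N(0,K_L)$ (Neal, 1996; Matthews et al., 2018). For a $d\times p$ matrix $\mathbf X$, we write $F(\mathbf X)$ and $G(\mathbf X)$ for the vectors of values at its columns.

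Bordino, Favaro and Fortini (2024) quantified this convergence with second-order Poincaré inequalities. For $L=2$, no biases, and $\tau\in C^2$ with polynomially bounded derivatives, they obtained
$$
d_{W_1}(F(\mathbf X),N)\le C_p\,\frac{\lambda_{\max}}{\lambda_{\min}}\,\sqrt p\;n^{-1/4}. \tag{1}
$$
Here $N$ is Gaussian with the covariance of $F(\mathbf X)$, and $\lambda_{\max},\lambda_{\min}$ are the extreme eigenvalues of that covariance. For $L=1$ their rate is $n^{-1/2}$. Their method does not cover the ReLU. Basteri and Trevisan (2024) proved the rate $n^{-1/2}$ at every depth for Lipschitz $\tau$, and Agazzi et al. (2026) extended it to tensor programs. The optimal rate $n^{-1}$ is due to Favaro et al. (2025) for $p=1$, and to Trevisan (2023) and Celli and Peccati (2025) for general $p$. These last three results assume invertible limiting covariances, and their constants depend on $\mathbf X$.

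Bounds free of $\mathbf X$ come from functional QCLTs, which were initiated by Eldan et al. (2021). For shallow ReLU networks with spherical inner weights and Rademacher outer weights, Klukowski (2022) obtained the rate $n^{-3/(4d-2)}$ in the 2-Wasserstein distance on $L^2(\mathbb S^{d-1})$. Balasubramanian et al. (2024) gave supremum-norm bounds with a dimension-dependent exponent. For deep networks, Favaro et al. (2025) obtained the rate $n^{-1/8}$, in $C^k$ norms for smooth $\tau$ and in Sobolev norms under a summability condition on the limiting spectrum. Wiederhold et al. (2026) reached $n^{-1/2}$ in the supremum norm for shallow networks with polynomial $\tau$. Cammarota et al. (2023) and Vidotto and Zheng (2025) use a weaker metric, defined by smooth test functions. To our knowledge, the optimal functional exponent for ReLU networks has not been determined for any depth or dimension.

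### 1.1 Our contributions

Our main result concerns ReLU networks without biases. For every $L\ge1$, $d\ge2$, $p\ge1$ and all inputs of unit norm,
$$
d_{W_2}(F(\mathbf X),G(\mathbf X))\le C\sqrt p\;n^{-\gamma_d+o(1)},\qquad \gamma_d=\min\Big\{1,\frac{3}{2(d-1)}\Big\}. \tag{2}
$$
Neither $C$ nor the $o(1)$ depends on $p$ or $\mathbf X$, and the $o(1)$ is absent for $d\ge5$. Thus the constant $C_p$ and the condition number in (1) both disappear. We also prove that $\gamma_d$ is optimal at every depth, even for $d_{W_1}$. The exponents $\gamma_2=1$ and $\gamma_3=3/4$ exceed the classical $1/2$, although the problem is infinite-dimensional.

Two further results cover other activations, with or without biases.

- At fixed inputs, the rate $n^{-1}$ holds in total variation and in $d_{W_2}$ for every polynomially bounded Borel $\tau$ and every $\mathbf X$.
- For smooth $\tau$, the rate $n^{-1/2+\varepsilon}$ holds in every $C^k$ norm and at every depth.

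### 1.2 Organization of the paper

Section 2 recalls the inequalities that we use. Section 3 treats fixed inputs, and Section 4 contains the uniform results, including the main theorem. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries on entropy and transport inequalities

For random elements $U,V$ of a separable Banach space, $d_{W_q}(U,V)$ is the infimum of $(\mathbb E\|U-V\|^q)^{1/q}$ over all couplings. We write $d_{TV}$ for total variation, $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information. The symbol $\|\cdot\|$ denotes Hilbert and Hilbert–Schmidt norms, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb P)$. Kernels are identified with integral operators. Constants implicit in $\lesssim$ and $\asymp$ never depend on $n$.

Let $m=d-1$ and $\mathbb S=\mathbb S^m$, equipped with the uniform probability measure and the geodesic distance $\theta=\theta(x,y)$. Unless stated otherwise, $d_{W_q}(F,G)$ refers to $L^2(\mathbb S)$. The projection on spherical harmonics of degree $k$ is $P_k$, and it has rank $N_k\asymp(1+k)^{m-1}$. We set $f^{>R}=\sum_{k>R}P_kf$.

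**Theorem 1** (Celli and Peccati, 2025, Theorem 3). *Let $U$ be conditionally $\mathcal N(0,A)$ given a random matrix $A$ with $\mathbb E\|A\|^8<\infty$. Let $V\sim\mathcal N(0,K)$ with $K$ invertible. Then*
$$\max\{d_{TV}(U,V),d_{W_2}(U,V)\}\le C_K\big(\|\mathbb EA-K\|+(\mathbb E\|A-K\|^8)^{1/4}\big).$$

A Stein kernel of a centered random vector $Y$ is a matrix function $\mathsf T$ such that $\mathbb E[Yg(Y)]=\mathbb E[\mathsf T(Y)\nabla g(Y)]$ for all test functions $g$. If $Y$ is conditionally $\mathcal N(0,A)$ given $A$, Gaussian integration by parts shows that $\mathbb E[A\mid Y]$ is a Stein kernel.

**Theorem 2** (Ledoux, Nourdin and Peccati, 2015, Section 2). *Let $Y$ have a smooth density and a Stein kernel $\mathsf T$, and let $Z$ be an independent standard Gaussian vector. For $0<\delta<1$,*
$$\mathrm{KL}\big(\sqrt{1-\delta}\,Y+\sqrt\delta\,Z\,\big\|\,Z\big)\le\tfrac12\log(1/\delta)\,\mathbb E\|\mathsf T(Y)-I\|^2 .$$

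This is the integrated form, by de Bruijn's identity, of their bound $e^{-4t}(1-e^{-2t})^{-1}\mathbb E\|\mathsf T(Y)-I\|^2$ on the relative Fisher information along the Ornstein–Uhlenbeck flow.

**Theorem 3** (Talagrand, 1996). *If $Z$ is a standard Gaussian vector, then $d_{W_2}(Y,Z)^2\le2\,\mathrm{KL}(Y\|Z)$ for every random vector $Y$ of the same dimension.*

## 3 QCLTs for fixed inputs

We begin with the setting of (1), in which the constant may depend on the inputs.

**Theorem 4.** *Let $\tau$ be Borel and polynomially bounded. For every $L$ and $\mathbf X$ there is $C<\infty$ such that, for all $n\ge1$,*
$$\max\{d_{TV}(F(\mathbf X),G(\mathbf X)),\ d_{W_2}(F(\mathbf X),G(\mathbf X))\}\le C/n .$$

The proof, in Appendix A, applies Theorem 1 on the range of the limiting covariance. The result removes the non-degeneracy and regularity assumptions that Trevisan (2023) and Celli and Peccati (2025) make for the output. Its constant involves the smallest nonzero eigenvalues of the limiting covariances, so it gives no control as the inputs become dense.

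## 4 QCLTs uniform in the inputs

Let $d\ge2$. Rotation invariance identifies the best input-free bound with a functional distance.

**Proposition 5.** *Let $\tau$ be locally Lipschitz with polynomially bounded derivative. With suprema over all $p\ge1$ and all $\mathbf X$ with $p$ columns in $\mathbb S$,*
$$\sup_{p,\mathbf X}\frac{d_{W_2}(F(\mathbf X),G(\mathbf X))}{\sqrt p}=d_{W_2}(F,G),\qquad \sup_{p,\mathbf X}\frac{d_{W_1}(F(\mathbf X),G(\mathbf X))}{\sqrt p}\ge d_{W_1}(F,G).$$
*For the ReLU without biases, $d_{W_2}(F(\mathbf X),G(\mathbf X))\le\|\mathbf X\|\,d_{W_2}(F,G)$ for every $\mathbf X\in\mathbb R^{d\times p}$.*

This is proved in Appendix B. Together with the next theorem, it gives (2) and the optimality of the exponent there.

**Theorem 6** (main theorem). *Let $\tau(t)=\max\{0,t\}$, $\sigma_b=0$, $d\ge2$, $L\ge1$ and $\varepsilon>0$. There are positive constants $c,C,n_0$, depending only on $d,L,\sigma_w,\varepsilon$, such that for $n\ge n_0$*
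$$
c\,n^{-\gamma_d}\le d_{W_1}(F,G)\le d_{W_2}(F,G)\le C\,n^{-\gamma_d}\times
\begin{cases}1,&d\ge5,\\ \sqrt{\log n},&d=4,\\ n^{\varepsilon},&d=2,3,\end{cases}
$$
*where $\gamma_d=\min\{1,\frac3{2(d-1)}\}$.*

The proof occupies Appendices C–G. The critical degree is $R\asymp n^{1/(d-1)}$, where the number of harmonics is comparable to the width. The part of $G$ above this degree has size $R^{-3/2}$. For the lower bound, we show that individual first-layer neurons remain detectable at this degree, whatever the depth.

For $d\ge4$, the upper bound comes from coupling $G$ with the conditional law of $F$ given the hidden layers. Such a coupling cannot do better than $n^{-1/2}$, because $A_L(x,x)$ fluctuates on that scale. For $d=2,3$ we use the Stein kernel instead. The additional gain comes from showing that the output carries little information about any single neuron.

The coupling argument also applies to regular activations.

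**Theorem 7.** *Let $L\ge1$, $\sigma_b\ge0$ and $\varepsilon>0$.*

*(i) Let $\nu\ge1$ be an integer. If $\tau\in C^\nu$ and its derivatives up to order $\nu$ are polynomially bounded, then $d_{W_2}(F,G)\lesssim n^{-\min\{1/2,\,\nu/(d-1)\}+\varepsilon}$.*

*(ii) If $\tau\in C^\infty$ and each of its derivatives is polynomially bounded, then for every closed ball $B\subset\mathbb R^d$ and every $k\ge0$, the 2-Wasserstein distance between $F$ and $G$ in $C^k(B)$ is $O(n^{-1/2+\varepsilon})$. This statement is false with any exponent larger than $1/2$ in place of $1/2$.*

The proof is in Appendix H. With $\nu=2$, part (i) gives an input-free bound at every depth for the activations allowed in (1). Part (ii) improves the rate $n^{-1/8}$ of Favaro et al. (2025).

## 5 Discussion

Theorems 4 and 6 show that, for ReLU networks with $d\ge3$, the dependence on the inputs in the $n^{-1}$ bounds is unavoidable. Theorem 6 also rules out a positive functional Wasserstein exponent for the ReLU that is independent of $d$.

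Several questions remain. We determine the exponent in every dimension, but the exact order only for $d\ge5$. We expect the factors $\sqrt{\log n}$ and $n^\varepsilon$ to be removable. Theorem 6 does not include biases, and we have not tracked how its constants depend on $d$ and $L$. We make no optimality claim for Theorem 7(i).

## Appendix A. Proof of Theorem 4

Restrict all kernels to the inputs, so that they become $p\times p$ matrices. Let $V_l$ be the range of $K_l$. Fix $\varrho>0$ smaller than half of every nonzero eigenvalue of $K_0,\dots,K_L$. Let $\mathcal U_l$ be the set of symmetric matrices $A$ with range in $V_l$ and $\|A-K_l\|\le\varrho$.

For $A\in\mathcal U_{l-1}$, the law $\mathcal N(0,A)$ has a positive density on $V_{l-1}$. Differentiating this density in $A$ shows that $\Psi$ has bounded first and second derivatives on $\mathcal U_{l-1}$.

If $v\perp V_l$, then $v^TK_lv=0$. Hence $\sigma_b\,v\cdot\mathbf 1=0$, and $v\cdot\tau(z)=0$ for almost every $z\in V_{l-1}$. Consequently, one step of the Markov chain $(A_l)$ started in $\mathcal U_{l-1}$ almost surely produces a matrix with range in $V_l$.

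Define a modified chain by $\bar A_0=K_0$ and the following rule. Obtain $B_l$ from $\bar A_{l-1}$ by one step of the original chain. Set $\bar A_l=B_l$ if $B_l\in\mathcal U_l$, and $\bar A_l=K_l$ otherwise. We claim that, for every $q\ge2$,
$$\mathbb E\|\bar A_l-K_l\|^q\lesssim n^{-q/2},\qquad \|\mathbb E\bar A_l-K_l\|\lesssim n^{-1}.$$

Assume this at level $l-1$, and write
$$B_l-K_l=\big(B_l-\Psi(\bar A_{l-1})\big)+\big(\Psi(\bar A_{l-1})-\Psi(K_{l-1})\big).$$
The first term is an average of $n$ conditionally i.i.d. centered matrices with bounded moments. Rosenthal's inequality and the Lipschitz bound on $\Psi$ give $\mathbb E\|B_l-K_l\|^q\lesssim n^{-q/2}$. A second-order Taylor expansion gives $\|\mathbb EB_l-K_l\|\lesssim n^{-1}$. In particular $\mathbb P(B_l\notin\mathcal U_l)=O(n^{-q})$ for every $q$, so both estimates pass to $\bar A_l$. This proves the claim.

Let $\bar F$ be conditionally $\mathcal N(0,\bar A_L)$. Theorem 1 on $V_L$ bounds both distances between $\bar F$ and $G(\mathbf X)$ by $C/n$; this step is trivial if $V_L=\{0\}$. Finally, $\bar F$ and $F(\mathbf X)$ can be coupled to agree outside an event of probability $O(n^{-4})$. Both have bounded fourth moments, so both distances between them are $O(n^{-1})$. ∎

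## Appendix B. Proof of Proposition 5

By induction over the layers, the increments of $F$ and $G$ are $O(|x-y|)$ in every $L^q(\mathbb P)$. Both fields therefore have continuous versions. Their laws are invariant under the orthogonal group.

Take an optimal coupling in $L^2(\mathbb S)$ and an independent Haar-distributed orthogonal matrix $O$. Then $(F\circ O,G\circ O)$ is again a coupling, and
$$\mathbb E|F(Ox)-G(Ox)|^2=d_{W_2}(F,G)^2\quad\text{for every }x\in\mathbb S .$$
Summing over the inputs gives the upper bound in the first identity. Positive homogeneity then gives the last assertion.

For the lower bounds, partition $\mathbb S$ into $p$ cells of equal measure, with diameters tending to zero as $p\to\infty$, and choose one input in each cell. The map from $\mathbb R^p$ to step functions is $p^{-1/2}$ times an isometry. The step interpolants converge to $F$ and $G$ in $L^2(\mathbb P;L^2(\mathbb S))$. Hence $p^{-1/2}d_{W_q}(F(\mathbf X),G(\mathbf X))\to d_{W_q}(F,G)$ for $q=1,2$. ∎

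## Appendix C. Coupling conditionally on the hidden layers

In this appendix the Hilbert space is $L^2(\mathbb S)$ or $L^2(B)$, and $d_B(A,K)=d_{W_2}(\mathcal N(0,A),\mathcal N(0,K))$ is the Bures distance. For a random element $\varphi$, let $\Sigma=\mathbb E[\varphi\otimes\varphi]$, and let $\hat\Sigma$ be the average of $n$ independent copies of $\varphi\otimes\varphi$. Define
$$e(\varphi)^2=\mathbb E\,d_B(\hat\Sigma,\Sigma)^2,\qquad e_n=\max_{0\le l<L}e(\tau\circ z_l),\quad z_l\sim\mathcal N(0,K_l).$$

The first lemma is the layerwise coupling of Basteri and Trevisan (2024), carried out in function space.

**Lemma 8.** *If $\tau$ is Lipschitz, then $d_{W_2}(F,G)\lesssim e_n$. If $\tau\in C^1$ has polynomially bounded derivative, then $d_{W_2}(F,G)\lesssim e_n^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.*

*Proof.* Put $\delta_l^2=\mathbb E\,d_B(A_l,K_l)^2$. Then $\delta_0=0$ and $d_{W_2}(F,G)\le\delta_L$.

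Given $\mathcal F_{l-1}$, couple each $f_j^{(l)}$ optimally with some $z'_j\sim\mathcal N(0,K_{l-1})$, independently over $j$. Let $A_l'$ be defined like $A_l$, from the functions $\tau\circ z_j'$. Realizing the two Gaussian processes with the same weights and bias gives
$$d_B(A_l,A_l')^2\le\frac{\sigma_w^2}{n}\sum_j\|\tau\circ f^{(l)}_j-\tau\circ z'_j\|^2 .$$
Also $\mathbb E\,d_B(A_l',K_l)^2\le\sigma_w^2e_n^2$. In the Lipschitz case this yields $\delta_l\lesssim\delta_{l-1}+e_n$.

In the second case, use $|\tau(u)-\tau(v)|\lesssim|u-v|^{1-\varepsilon}(1+|u|+|v|)^C$. Pointwise moments of the preactivations are bounded uniformly in $n$, so Hölder's inequality gives $\delta_l\lesssim\delta_{l-1}^{1-\varepsilon}+e_n$. Since $e_n\lesssim1$ and $\varepsilon$ is arbitrary, iteration completes the proof. ∎

**Lemma 9.** *Let $\Pi$ be an orthogonal projection of finite rank. Let $\mu_i$ be the positive eigenvalues of $\Pi\Sigma\Pi$, and let $\varphi_i$ be the coordinates of $\varphi$ along corresponding orthonormal eigenvectors. Then*
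$$e(\varphi)^2\le6\,\mathbb E\|\varphi-\Pi\varphi\|^2+\frac6n\sum_{i,j}\frac{\mathbb E[\varphi_i^2\varphi_j^2]}{\mu_i+\mu_j}.\tag{3}$$
*In particular, if $\Sigma=\sum_k\lambda_kP_k$ on $L^2(\mathbb S)$, then for every $R$*
$$e(\varphi)^2\le6\,\mathbb E\|\varphi^{>R}\|^2+\frac{12}n\sum_{k\le R,\ \lambda_k>0}\frac{\mathbb E\big[\|P_k\varphi\|^2\|\varphi^{>k-1}\|^2\big]}{\lambda_k}.\tag{4}$$

*Proof.* We use a comparison known in quantum information theory (Braunstein and Caves, 1994), and include its proof. Let $K=\mathrm{diag}(\mu_i)>0$ and $A\ge0$. Choose $T\ge0$ with $TKT=A$, and set $B=T^2-I$. Then
$$d_B(A,K)^2\le\mathrm{tr}((T-I)^2K)\le\mathrm{tr}(B^2K)=\mathrm{tr}(B(A-K)).$$
Since $\mathrm{tr}(B^2K)=\frac12\sum_{i,j}(\mu_i+\mu_j)B_{ij}^2$, the Cauchy–Schwarz inequality gives
$$d_B(A,K)^2\le2\sum_{i,j}\frac{(A-K)_{ij}^2}{\mu_i+\mu_j}.$$

Apply this to $\Pi\hat\Sigma\Pi$ and $\Pi\Sigma\Pi$ on the range of the latter, which contains $\Pi\varphi$ almost surely. The $(i,j)$ entry of their difference has mean square at most $\mathbb E[\varphi_i^2\varphi_j^2]/n$. The bound $d_B(A,\Pi A\Pi)^2\le\mathrm{tr}((I-\Pi)A)$ and the triangle inequality now give (3). For (4), order each pair of harmonics by degree and keep only the eigenvalue of the lower degree in the denominator. ∎

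## Appendix D. The limiting kernels of a ReLU network

In Appendices D–G the activation is the ReLU and $\sigma_b=0$. Rescaling $\sigma_w$ or $\tau$ multiplies $F$ and $G$ by the same constant, so we take $\sigma_w=1$ and $\tau(t)=\sqrt2\max\{0,t\}$. By Cho and Saul (2009),
$$
\Psi(A)(x,y)=\sqrt{A(x,x)A(y,y)}\;\kappa\Big(\frac{A(x,y)}{\sqrt{A(x,x)A(y,y)}}\Big),\qquad\kappa(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.\tag{5}
$$
Thus $K_l(x,y)=\kappa^{\circ l}(x\cdot y)$. Since $\kappa''(u)=1/(\pi\sqrt{1-u^2})$, the series $\kappa(u)=\frac1\pi+\frac u2+\frac{u^2}{2\pi}+\cdots$ has nonnegative coefficients.

The function $(1-\kappa(\cos\theta))/\theta^2$ is smooth and positive on $[0,\pi]$, with value $1/2$ at $0$. Hence $\kappa(\cos\theta)=\cos\omega(\theta)$ for a smooth $\omega:[0,\pi]\to[0,\pi/2]$. This function is positive on $(0,\pi]$ and satisfies $\omega(0)=0$, $\omega'(0)=1$ and $\omega'(\pi)=0$. So $K_l=\cos\omega^{\circ l}(\theta)$ is a smooth function of $\theta\in[0,\pi]$, and
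$$K_l=1-\tfrac12\theta^2+O(\theta^3)\quad(l\ge0),\qquad \theta^2\lesssim1-K_l\le1,\quad \partial_\theta K_l(\pi)=0\quad(l\ge1).\tag{6}$$

**Lemma 10.** *Let $g\in C^\infty[0,\pi]$ satisfy $g'(\pi)=0$, and regard $g(\theta)$ as a kernel on $\mathbb S$. For $\rho\ge1/4$ there are uniformly bounded polynomials $g_\rho$ in $x\cdot y$, of degree at most $\rho$ and equal to zero for $\rho<1$, such that*
$$\|\theta^\alpha(g-g_\rho)\|\lesssim\rho^{-1-\alpha-m/2}\qquad(\alpha=0,1,2).$$
*If also $g'(0)=0$, then $\|g-g_\rho\|\lesssim\rho^{-3-m/2}$. The norms may be taken in one variable, with the other fixed.*

*Proof.* Let $\rho\ge1$, and let $\tilde g$ be the even $2\pi$-periodic extension of $g$. Take an even Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $\chi_\rho=\rho\chi(\rho\,\cdot)$ and $g_\rho=\chi_\rho*\tilde g$. This is a bounded polynomial in $\cos\theta$ of degree at most $\rho$.

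Let $\bar g\in C_c^\infty(\mathbb R)$ extend $g$. Then $\bar g-\chi_\rho*\bar g=O(\rho^{-M})$ for every $M$. The difference $\tilde g-\bar g$ vanishes on $[0,\pi]$. It is $O(|g'(0)||t|+|t|^3)$ for $t<0$, and $O(|t-\pi|^3)$ for $t>\pi$. Hence, on $[0,\pi]$,
$$|g-g_\rho|\lesssim\frac{|g'(0)|\rho^{-1}+\rho^{-3}}{(1+\rho\theta)^M}+\frac{\rho^{-3}}{(1+\rho(\pi-\theta))^M}+\rho^{-M}.$$
Square this bound and integrate against $\theta^{2\alpha}\sin^{m-1}\theta\,d\theta$. ∎

Let $\beta_k$ be the eigenvalue of the kernel $\max\{0,x\cdot y\}$ in degree $k$. By Bach (2017, Appendix D),
$$\beta_k=0\ \text{ for odd }k\ge3,\qquad|\beta_k|\asymp(1+k)^{-(m+3)/2}\ \text{ otherwise}.\tag{7}$$
Write $K_l=\sum_k\lambda_{l,k}P_k$. The decay in the next lemma is due to Bietti and Bach (2021). We prove the two-sided form that we need.

**Lemma 11.** *For $l\ge1$ we have $\lambda_{l,k}\asymp(1+k)^{-m-3}$, except that $\lambda_{1,k}=0$ for odd $k\ge3$.*

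*Proof.* The case $l=1$ follows from $\lambda_{1,k}=2d\beta_k^2$.

In the positive semidefinite order, the Schur product theorem gives $K_{l+1}\ge K_l/2$ and
$$K_2\ge\tfrac12K_1+\tfrac1{4\pi}(x\cdot y)K_1 .$$
By the three-term recurrence for Gegenbauer polynomials, $(x\cdot y)K_1$ has eigenvalue
$$\frac{k\lambda_{1,k-1}+(k+m-1)\lambda_{1,k+1}}{2k+m-1}$$
in degree $k\ge1$. This proves the lower bound for both parities when $l\ge2$.

For the upper bound, the eigenvalue of $(x\cdot y)^j$ in degree $k$ is
$$\frac{\Gamma(d/2)\,j!}{2^j\,((j-k)/2)!\;\Gamma((j+k+d)/2)}$$
if $j-k\in\{0,2,4,\dots\}$, and zero otherwise. It does not increase when $k$ is replaced by $k+2$. Since $K_l$ is a nonnegative combination of these powers, $\lambda_{l,k+2}\le\lambda_{l,k}$. For large $k$, Lemma 10 then gives
$$k^m\lambda_{l,k}^2\lesssim\sum_{j>k/2}N_j\lambda_{l,j}^2\lesssim k^{-6-m}.\qquad∎$$

## Appendix E. Proof of the lower bound in Theorem 6

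We use two 1-Lipschitz functionals on $L^2(\mathbb S)$.

**The bound $n^{-1}$.** Take $f\mapsto\int\cos f$. The sequence $A_l(x,x)$ is a martingale in $l$, so Jensen's inequality gives
$$\mathbb E\cos F(x)=\mathbb Ee^{-A_L(x,x)/2}\ge\mathbb Ee^{-A_1(x,x)/2}=\Big(\frac{1+(1+2/n)^{-1/2}}2\Big)^n=e^{-\frac12+\frac5{8n}+O(n^{-2})}.$$
As $\mathbb E\cos G(x)=e^{-1/2}$, we obtain $d_{W_1}(F,G)\gtrsim n^{-1}$ for large $n$.

**The bound $n^{-3/(2m)}$.** We first reduce to a shallow network by convexity. For signs $\epsilon_2,\dots,\epsilon_L$, replace the activation of layer $l$ by $t\mapsto\epsilon_l\tau(\epsilon_lt)$. This only changes the signs of weight matrices, so it preserves the law of the output.

Average the output over $\epsilon_L$, then over $\epsilon_{L-1}$, and so on. At each stage the output is linear in the activation being averaged, which becomes $(\tau(t)-\tau(-t))/2=t/\sqrt2$. The full average is therefore
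$$F^{\rm lin}=2^{-(L-1)/2}n^{-1/2}\sum_{j=1}^nv_j\varphi_j^{(1)},$$
where $v$ is independent of the first layer. Moreover $v$ has the law of $\chi g$, with $g$ standard Gaussian in $\mathbb R^n$ and $\chi^2$ an independent product of $L-1$ independent $\chi^2_n/n$ variables. In particular $\mathbb P(\chi\ge1)\gtrsim1$. By Jensen's inequality,
$$\mathbb Eh(F)\ge\mathbb Eh(F^{\rm lin})\quad\text{for every convex Lipschitz }h.\tag{8}$$

Let $M\ge2$ be a constant to be chosen. The implicit constants below do not depend on $M$. Set $R=\lceil(Mn)^{1/m}\rceil$, and let $\mathcal I$ be the set of even integers in $[R,2R]$. The operator $T=\sum_{k\in\mathcal I}\mathrm{sign}(\beta_k)P_k$ is a contraction.

Write the $j$th first-layer weight vector as $\varrho_j\vartheta_j$, with $\varrho_j\ge0$ and $\vartheta_j\in\mathbb S$. Let $Q_k$ be the Gegenbauer polynomial normalized by $Q_k(1)=1$. The addition formula gives
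$$T\varphi^{(1)}_j(x)=\sqrt2\,\varrho_j\,\psi(\vartheta_j\cdot x),\qquad\psi=\sum_{k\in\mathcal I}|\beta_k|N_kQ_k .$$
By (7), $\max_{[-1,1]}|\psi|=\psi(1)\asymp R^{(m-3)/2}$. Bernstein's inequality for trigonometric polynomials gives $\psi(\cos\theta)\ge\psi(1)/2$ for $\theta\le1/(4R)$.

Fix $x\in\mathbb S$. Each neuron independently satisfies $\varrho_j\ge1$ and $\theta(\vartheta_j,x)\le1/(4R)$ with probability $\gtrsim R^{-m}\asymp(Mn)^{-1}$. So, with probability $\gtrsim1/M$, some neuron does so and $\chi\ge1$. Given the first layer and $\chi$, the variable $TF^{\rm lin}(x)$ is centered Gaussian. On this event its standard deviation is $\gtrsim n^{-1/2}R^{(m-3)/2}$, and hence at least
$$t:=c_1\sqrt M\,R^{-3/2},$$
where $c_1>0$ does not depend on $M$ or $n$.

The functional $h(f)=\int(|Tf(x)|-t)_+\,dx$ is convex and 1-Lipschitz. By (8), $\mathbb Eh(F)\gtrsim t/M$. On the other hand, $TG(x)$ is centered Gaussian with variance $\sum_{k\in\mathcal I}N_k\lambda_{L,k}\lesssim R^{-3}$. Since $(|u|-t)_+\le u^4/t^3$, this gives $\mathbb Eh(G)\lesssim t/M^2$.

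For a sufficiently large fixed $M$, we conclude that
$$d_{W_1}(F,G)\ge\mathbb Eh(F)-\mathbb Eh(G)\ge c\,n^{-3/(2m)}.\qquad∎$$

## Appendix F. Proof of the upper bound in Theorem 6 for $d\ge4$

**Lemma 12.** *Let $m\ge2$, $l\ge0$, $z\sim\mathcal N(0,K_l)$ and $\varphi=\tau\circ z$. Then $\mathbb E\|\varphi^{>R}\|^4\lesssim R^{-6}$ for $R\ge1$.*

*Proof.* We may assume that $R$ is large. Let $(x,v)$ be uniform on the unit tangent bundle of $\mathbb S$. Set $x_\pm=x\cos h\pm v\sin h$ and
$$\Delta\varphi=\varphi(x_+)+\varphi(x_-)-2\varphi(x).$$
The average of $\Delta\varphi$ over $v$ is $2\sum_k(Q_k(\cos h)-1)P_k\varphi(x)$.

For $1/k\le h\le\pi/2$ we have $|Q_k(\cos h)|\lesssim(kh)^{-(m-1)/2}$ (Szegő, 1975, Theorem 7.32.2). Choose $h=C_0/R$, with $C_0$ so large that $Q_k(\cos h)\le1/2$ for all $k>R$. Then $\|\varphi^{>R}\|^2\le\int|\Delta\varphi|^2$.

Let $U=(|z(x_+)-z(x)|+|z(x_-)-z(x)|)/h$. If the three values of $z$ have the same sign, then $|\Delta\varphi|\le\sqrt2|\Delta z|$. Otherwise $|z(x)|\le hU$ and $|\Delta\varphi|\le\sqrt2hU$. Therefore
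$$|\Delta\varphi|^2\le2|\Delta z|^2+2h^2W_{x,v},\qquad W_{x,v}=\frac{(1+U^2)^2}{1+z(x)^2/h^2}.$$
By (6), $\Delta z$ has variance $6-8K_l|_{\theta=h}+2K_l|_{\theta=2h}=O(h^3)$. Hence $\mathbb E|\Delta z|^4\lesssim h^6$.

Now take $(x,v)$ and $(y,v')$ with $y\ne\pm x$. Let $\zeta$ be the standard Gaussian vector in $\mathbb R^2$ obtained by standardizing $(z(x),z(y))$. The difference quotients in $U$ are Gaussian with bounded variance, so their conditional means given $\zeta$ are $O(|\zeta|)$. The product of the numerators of $W_{x,v}$ and $W_{y,v'}$ thus has conditional mean $O(1+|\zeta|^8)$. This polynomial is absorbed by the factor $e^{-|\zeta|^2/2}$ in the density of $(z(x),z(y))$, and so
$$\mathbb E[W_{x,v}W_{y,v'}]\lesssim\frac1{\sqrt{1-K_l(x,y)^2}}\Big(\int_{\mathbb R}\frac{dt}{1+t^2/h^2}\Big)^2\lesssim\frac{h^2}{\sin\theta(x,y)} .$$
The function $1/\sin\theta$ is integrable on $\mathbb S\times\mathbb S$ because $m\ge2$. Hence $\mathbb E(\int|\Delta\varphi|^2)^2\lesssim h^6$. ∎

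Apply (4) to $\varphi$, whose second-moment operator is $K_{l+1}$. Group the degrees into dyadic intervals $[r,2r)$. By Lemmas 11 and 12, each interval contributes $O(r^{m+3}r^{-6})$ to the sum, and degree zero contributes $O(1)$. Hence
$$e_n^2\lesssim R^{-3}+\frac1n\sum_{r\le R,\ r\text{ dyadic}}r^{m-3}.$$
With $R=n^{1/m}$, this is $O(n^{-3/m})$ for $m\ge4$ and $O(n^{-1}\log n)$ for $m=3$. Lemma 8 completes the proof. ∎

## Appendix G. Proof of the upper bound in Theorem 6 for $d=2,3$

Stein kernels were combined with spherical harmonics by Klukowski (2022). At fixed inputs, Favaro et al. (2025) and Trevisan (2023) showed that averaging over the conditional covariance gains a factor $n^{-1/2}$. Here we need such a gain in a dimension that grows up to the order of $n$.

Let $m\in\{1,2\}$ and $s=(m+3)/2$. The letters $r,r',R$ denote powers of two between $1$ and $4n^{1/m}$. Set
$$D_1=P_0+P_1,\qquad D_r=\sum_{r\le k<2r}P_k\ \ (r\ge2),\qquad J_R=\sum_{r\le R}r^sD_r,\qquad|X|_R=\|J_RXJ_R\| .$$
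For a nonnegative, possibly random, $U$ and a deterministic $u$, write $U\prec u$ if $\|U\|_q\le C_{q,\varepsilon}n^\varepsilon u$ for all $q\ge1$ and $\varepsilon>0$, uniformly in the degrees involved. This relation is preserved by products, by conditional expectations, and by sums of $O(\log^2n)$ terms.

### G.1 Regularity of the neurons

Let $\varphi=\varphi^{(l)}_j$. Conditional Gaussianity and induction on $l$ give, for every $q$,
$$\|\varphi(x)\|_q\lesssim1,\qquad\|\varphi(x)-\varphi(y)\|_q\lesssim|x-y|.\tag{9}$$
By Kolmogorov's criterion, every Hölder norm of $\varphi$ of order less than one has bounded moments. Since $\theta^{1-\varepsilon}\le n^\varepsilon(\theta+1/n)$, it follows that
$$\sup|\varphi|\prec1,\qquad\sup_{x,y}\frac{|\varphi(x)-\varphi(y)|}{\theta(x,y)+1/n}\prec1.\tag{10}$$

Fix $t\in(1,3/2)$. Bourdaud and Meyer (1991) proved that $\||u|\|_{H^t}\le C_t\|u\|_{H^t}$ for real $u\in H^t(\mathbb R^m)$. A nonnegative partition of unity transfers this inequality to $\mathbb S$. Also, Gaussian moment comparison gives
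$$\mathbb E\big[\|f_i^{(l+1)}\|_{H^t}^q\mid\mathcal F_l\big]\lesssim\Big(\frac1n\sum_j\|\varphi_j^{(l)}\|^2_{H^t}\Big)^{q/2}.$$
By induction, all moments of $\|\varphi\|_{H^t}$ are bounded uniformly in $n$.

Since $m\le2$, the space $H^t$ is an algebra and $H^{1/2}\subset L^4$. As $t<3/2$ is arbitrary, we obtain for $1\le\rho\lesssim n$
$$\|\varphi^{>\rho}\|+\|(\varphi^2)^{>\rho}\|\prec\rho^{-3/2},\qquad\|\varphi^{>\rho}\|_{L^4(\mathbb S)}\prec\rho^{-1},\qquad\|J_{2R}\varphi\|^2\prec R^m.\tag{11}$$

### G.2 Linearization of the covariance recursion

Let $M_l=A_l-\Psi(A_{l-1})$. Let $\Lambda_l$ be the derivative of $\Psi^{\circ(L-l)}$ at $K_l$. By (5),
$$(\Lambda_lX)(x,y)=a\,X(x,y)+\tfrac12(K_L-aK_l)\big(X(x,x)+X(y,y)\big),\qquad a=\prod_{i=l}^{L-1}\Big(1-\frac{\omega^{\circ i}(\theta)}\pi\Big).\tag{12}$$
Products of kernels are pointwise here and below.

**Lemma 13.** *The kernel $\mathcal E=A_L-K_L-\sum_{l=1}^L\Lambda_lM_l$ satisfies $\mathbb E|\mathcal E|_R^2\lesssim R^{2m+2}/n^2$.*

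*Proof.* Fix a set $\mathcal X\subset\mathbb S$ of at most four points. No constant below depends on $\mathcal X$. For a complex symmetric kernel $X$ on $\mathcal X$, let $[X]$ be the least $M$ such that
$$|X(x,y)|\le M,\qquad|X(x,y)-X(x',y)|\le M|x-x'|,$$
$$|X(x,y)-X(x',y)-X(x,y')+X(x',y')|\le M|x-x'||y-y'| .$$
The Leibniz rule gives $[XX']\le4[X][X']$. We have $[K_l]\lesssim1$, because $K_l$ is the covariance of a field with increments $O(|x-y|)$ in $L^2(\mathbb P)$. If $X$ vanishes on the diagonal, the mixed-difference bound gives
$$|X(x,y)|\le\tfrac12[X]|x-y|^2,\qquad|X(x,y)-X(x',y)|\le[X]\,|x-x'|\,(|y-x'|+|x-x'|).\tag{13}$$

*Step 1: analyticity.* We show that, for $l\ge1$, the map $X\mapsto\Psi(K_l+X)$ given by (5) is holomorphic, and bounded in the norm $[\cdot]$, on a ball $[X]<c$.

Put
$$v(x)=(1+X(x,x))^{1/2},\qquad U=1-\frac{K_l+X}{v\otimes v},\qquad U_0=1-K_l .$$
The function $x\mapsto X(x,x)$ is $2[X]$-Lipschitz. Hence $[(v\otimes v)^{\pm1}-1]\lesssim[X]$, and so $[U-U_0]\lesssim[X]$. Both $U$ and $U_0$ vanish on the diagonal. By (6) and (13), we have $|U-U_0|\le U_0/2$ if $c$ is small.

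Thus $U$ takes values in the convex sector $\{|\arg u|\le\pi/6,\ |u|\le3/2\}$. On this sector $\tilde\kappa(u)=\kappa(1-u)$ is holomorphic away from $0$. It has a bounded derivative there, and $|\tilde\kappa''(u)|\lesssim|u|^{-1/2}$. Since $\Psi(K_l+X)=(v\otimes v)\tilde\kappa(U)$, only the mixed differences of $\tilde\kappa(U)$ remain to be bounded.

Let $U_{\alpha\beta}$, for $\alpha,\beta\in[0,1]$, interpolate the four values of $U$ on $\{x,x'\}\times\{y,y'\}$ bilinearly. Let $\Theta$ be the largest of the four corresponding distances. We may assume that it is positive and attained at the corner $(1,1)$. Then $|x-x'|,|y-y'|\le2\Theta$, and (6) and (13) give
$$|\partial_\alpha U_{\alpha\beta}|\lesssim\Theta|x-x'|,\qquad|\partial_\beta U_{\alpha\beta}|\lesssim\Theta|y-y'|,\qquad\mathrm{Re}\,U_{\alpha\beta}\gtrsim\alpha\beta\,\Theta^2 .$$
Also $|\partial_\alpha\partial_\beta U_{\alpha\beta}|\lesssim|x-x'||y-y'|$. The mixed difference of $\tilde\kappa(U)$ is therefore at most
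$$\iint|\partial_\alpha\partial_\beta\,\tilde\kappa(U_{\alpha\beta})|\,d\alpha\,d\beta\lesssim|x-x'||y-y'|\iint\Big(1+\frac{\Theta}{\sqrt{\alpha\beta}}\Big)d\alpha\,d\beta\lesssim|x-x'||y-y'| .$$
This proves the assertion. Cauchy's estimates now give $[D\Psi(K_l)X]\lesssim[X]$ for all $X$, and
$$[\Psi(K_l+X)-K_{l+1}-D\Psi(K_l)X]\lesssim[X]^2\quad\text{for }[X]\le c/2.\tag{14}$$

*Step 2: iteration.* By (9) and the conditional Rosenthal inequality, $\|[M_l]\|_q\lesssim n^{-1/2}$ and $\|[\Psi(A_l)]\|_q\lesssim1$ for every $q$. Put $X_l=A_l-K_l$. Then $X_1=M_1$ and
$$X_{l+1}=M_{l+1}+D\Psi(K_l)X_l+\mathcal E_l,$$
where $\mathcal E_l$ is the kernel on the left of (14), evaluated at $X_l$.

Suppose that $\|[X_l]\|_q\lesssim n^{-1/2}$ for all $q$. Then $[X_l]>c/2$ has probability $O(n^{-q})$ for all $q$, and (14) gives $\|[\mathcal E_l]\|_q\lesssim1/n$. The hypothesis therefore passes to $l+1$. Unrolling the recursion gives $\|[\mathcal E]\|_2\lesssim1/n$, uniformly in $\mathcal X$.

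*Step 3: passage to harmonics.* Apply this bound with $x'$ and $y'$ obtained from $x$ and $y$ by rotations of angle $h$ in coordinate planes, and integrate over $x$ and $y$. Rotations commute with the $P_k$. The squares of their generators sum to the Laplacian, whose eigenvalues are $-k(k+m-1)$. Letting $h\to0$ in the difference quotients, Fatou's lemma gives
$$\sum_{k,k'}(1+k)^2(1+k')^2\,\mathbb E\|P_k\mathcal EP_{k'}\|^2\lesssim n^{-2}.$$
The lemma follows because $4(s-1)=2m+2$. ∎

### G.3 The contribution of one neuron

**Lemma 14.** *Let $1\le l\le L$, $\varphi=\varphi_j^{(l)}$ and $\xi=J_{2R}\varphi$. There are deterministic maps $\mathcal S$ and $\mathcal T$, with $\mathcal S$ linear on Hilbert–Schmidt operators, such that*
$$J_R\,\Lambda_l(\varphi\otimes\varphi)\,J_R=\mathcal S(\xi\otimes\xi)+\mathcal T(\varphi),\qquad\|\mathcal S\|_{\rm op}\prec1,\qquad\|\mathcal T(\varphi)\|\prec R^{m/2}.$$

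*Proof.* Let $w(x,y)=(\varphi(x)-\varphi(y))^2$ and $\tilde a=\frac12(K_L+a(1-K_l))$. Formula (12) becomes
$$\Lambda_l(\varphi\otimes\varphi)=-\tfrac12a\,w+\tilde a\,\big(\varphi(x)^2+\varphi(y)^2\big).$$
The functions $a$ and $\tilde a$ are smooth in $\theta$, and $a'(\pi)=\tilde a'(\pi)=\tilde a'(0)=0$. So Lemma 10 applies to both. Its estimates remain valid with $\theta+1/n$ in place of the weight $\theta$, because $\rho\lesssim n$.

We treat separately each of the $O(\log^2n)$ blocks $D_r(\cdot)D_{r'}$, which carries the weight $(rr')^s$. Every piece whose weighted norm is $\prec R^{m/2}$ is assigned to $\mathcal T$.

*The term $\tilde a\,\varphi(x)^2$.* Applying $D_{r'}$ in $y$ replaces $\tilde a$ by a polynomial in $x\cdot y$ of degree less than $2r'$ and of norm $O(r'^{-3-m/2})$.

If $r\le4r'$, the weighted norm is $\prec r'^{2s-3-m/2}=r'^{m/2}$. If $r\ge8r'$, only $(\varphi^2)^{>r/2}$ contributes after applying $D_r$ in $x$. By (11), the weighted norm is then
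$$\prec(rr')^s\,r^{-3/2}\,r'^{-3-m/2}\le r^{m/2}.$$
The term $\tilde a\,\varphi(y)^2$ is symmetric.

*The term $aw$.* By symmetry assume $r\ge r'$, and split
$$a=(a-a_{r/4})+(a_{r/4}-a_{r'/4})+a_{r'/4}.$$

For the first piece, (10) and Lemma 10 give $\|(a-a_{r/4})w\|\prec r^{-3-m/2}$. Its weighted norm is $\prec r^{m/2}$.

The second piece vanishes unless $r\ge4$. Write $\varphi=\varphi_0+\varphi_1$ with $\varphi_1=\varphi^{>r/4}$. The kernel $(a_{r/4}-a_{r'/4})(\varphi_0(x)-\varphi(y))^2$ has degree at most $3r/4$ in $x$, so $D_r$ annihilates it. We may therefore replace $w$ by
$$w-(\varphi_0(x)-\varphi(y))^2=2\varphi_1(x)(\varphi(x)-\varphi(y))-\varphi_1(x)^2 .$$
Integrate first in $y$, and use (10), (11) and Lemma 10. The weighted norm is
$$\prec(rr')^s\big(r^{-3/2}r'^{-2-m/2}+r^{-2}r'^{-1-m/2}\big)=r^{m/2}\big(r'^{-1/2}+(r'/r)^{1/2}\big)\le2r^{m/2}.$$

The third piece vanishes unless $r'\ge4$. In that case $D_{r'}$ annihilates $a_{r'/4}\varphi(x)^2$ and $D_r$ annihilates $a_{r'/4}\varphi(y)^2$. Multiplication by $a_{r'/4}$ changes the degree in each variable by at most $r'/4$. With $\tilde D_r=D_{r/2}+D_r+D_{2r}$, the weighted block of $-\frac12a_{r'/4}w$ is therefore
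$$(rr')^s\,D_r\big[a_{r'/4}\cdot(\tilde D_r\varphi\otimes\tilde D_{r'}\varphi)\big]D_{r'} .$$
The vector $r^s\tilde D_r\varphi$ is the image of $\xi$ under an operator of norm $O(1)$, and $a_{r'/4}$ is uniformly bounded. So this block is a linear function of $\xi\otimes\xi$ with operator norm $O(1)$. We let $\mathcal S$ be the sum of these maps and their symmetric counterparts. ∎

Given $\mathcal F_{l-1}$, the kernel $\Lambda_lM_l$ is a centered average of $n$ i.i.d. terms. Lemmas 13 and 14, together with (11), give
$$\mathbb E|A_L-K_L|_R^2\prec\eta_R:=\frac{R^{2m}}n+\frac{R^{2m+2}}{n^2}.\tag{15}$$
Since the depth is arbitrary, the same bound holds for every $A_l-K_l$.

### G.4 The Stein kernel

From now on $R\le2n^{1/m}$. Let $\delta=n^{-2}$, let $G'$ be an independent copy of $G$, and set $F'=\sqrt{1-\delta}\,F+\sqrt\delta\,G'$. Let $Y_R$ be the vector of harmonic coefficients of $F'$ of degree $k<2R$, each divided by $\lambda_{L,k}^{1/2}$. For $L=1$ we omit the degrees with $\lambda_{1,k}=0$, which are absent from both $F$ and $G$.

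Given $\mathcal F_L$, the vector $Y_R$ is centered Gaussian with a covariance $C_R\ge\delta I$. Lemma 11 gives
$$\|C_R-I\|\lesssim|A_L-K_L|_R,\qquad\|\mathbb E[C_R\mid Y_R]-I\|\lesssim\big|\mathbb E[A_L-K_L\mid Y_R]\big|_R .\tag{16}$$

**Lemma 15.** *We have $\mathbb E\|\mathbb E[C_R\mid Y_R]-I\|^2\prec R^{2m+2}/n^2$.*

*Proof.* Write $Y=Y_R$ and $\eta=\eta_R$.

*Step 1: information about one neuron.* For $u\ge\delta$ we have $u-1-\log u\lesssim\log(1/\delta)(u-1)^2$. Hence (15) and (16) give
$$\mathrm I(\mathcal F_L;Y)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,C_R)\,\|\,\mathcal N(0,I)\big)\prec\eta .$$

Fix $l$, and write $\mathcal F=\mathcal F_{l-1}$ and $\varphi_j=\varphi_j^{(l)}$. Let $\mu$ be the conditional law of $\varphi_j$ given $\mathcal F$. Let $\mu'$ be the average over $j$ of the conditional laws of $\varphi_j$ given $(\mathcal F,Y)$. The $\varphi_j$ are independent given $\mathcal F$. Convexity and the superadditivity of mutual information for independent variables give
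$$\mathbb E\,\mathrm{KL}(\mu'\|\mu)\le\frac1n\sum_j\mathrm I(\varphi_j;Y\mid\mathcal F)\le\frac1n\,\mathrm I(\varphi_1,\dots,\varphi_n;Y\mid\mathcal F)\le\frac1n\,\mathrm I(\mathcal F_L;Y)\prec\frac\eta n .$$

The squared Hellinger distance $H^2=\int(\sqrt{d\mu'}-\sqrt{d\mu})^2$ is at most $\min\{2,\mathrm{KL}(\mu'\|\mu)\}$. Since $\eta/n\ge n^{-2}$, splitting on the event $\{U\le n^\varepsilon u\}$ shows that
$$U\prec u\quad\Longrightarrow\quad\mathbb E[UH^2]\prec u\eta/n.\tag{17}$$
For a Hilbert-valued function $g$, the Cauchy–Schwarz inequality gives
$$\Big\|\int g\,d(\mu'-\mu)\Big\|^2\le2H^2\int\|g\|^2\,d(\mu+\mu').\tag{18}$$

By Lemma 14,
$$J_R\,\mathbb E[\Lambda_lM_l\mid\mathcal F,Y]\,J_R=\mathcal S\Big(\int\xi\otimes\xi\,d(\mu'-\mu)\Big)+\int\mathcal T\,d(\mu'-\mu).\tag{19}$$
Integrals against $\mu$ and $\mu'$ are averages of conditional expectations, so $\int\|\mathcal T\|^2d(\mu+\mu')\prec R^m$. By (17) and (18), the last term of (19) has mean square $\prec R^m\eta/n$. We next prove the same bound for $\int\xi\otimes\xi\,d(\mu'-\mu)$.

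*Step 2: removal of the directions of large variance.* Let
$$\Sigma=\int\xi\otimes\xi\,d\mu=J_{2R}\Psi(A_{l-1})J_{2R},\qquad\Sigma_0=J_{2R}K_lJ_{2R}.$$
Lemma 11 gives $\|\Sigma_0\|_{\rm op}\le C_0$ for a constant $C_0$. By Jensen's inequality and (15), $\mathbb E\|\Sigma-\Sigma_0\|^2\prec\eta$.

Let $V$ be the spectral projection of $\Sigma$ on $[0,2C_0]$. It is $\mathcal F$-measurable. If $u$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda>2C_0$, then $\langle u,(\Sigma-\Sigma_0)u\rangle\ge\lambda/2$. Therefore
$$\mathrm{tr}((I-V)\Sigma)\le\frac2{C_0}\|\Sigma-\Sigma_0\|^2 .$$

Fix $\varepsilon>0$, and put $b=n^\varepsilon R^m$ and $\zeta=V\xi\,\mathbf 1\{\|\xi\|^2\le b\}$. Then
$$\|\xi\otimes\xi-\zeta\otimes\zeta\|^2\le4b\|(I-V)\xi\|^2+\|\xi\|^4\,\mathbf 1\{\|\xi\|^2>b\}.$$
By (11), the last term has mean $O(n^{-q})$ for every $q$.

For any $g$, the integral $\int g\,d(\mu'-\mu)$ is the conditional expectation of the centered average $n^{-1}\sum_jg(\varphi_j)-\int g\,d\mu$. Jensen's inequality and conditional independence thus give
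$$\mathbb E\Big\|\int(\xi\otimes\xi-\zeta\otimes\zeta)\,d(\mu'-\mu)\Big\|^2\le\frac1n\,\mathbb E\|\xi\otimes\xi-\zeta\otimes\zeta\|^2\prec\frac{b\eta}n .\tag{20}$$

*Step 3: the truncated vector.* Let $B$ be symmetric with $\|B\|=1$. Then $\langle B\zeta,\zeta\rangle^2\le b\|B\zeta\|^2$. Apply (18) to $g=\langle B\zeta,\zeta\rangle$ and take the supremum over $B$. This gives
$$\Big\|\int\zeta\otimes\zeta\,d(\mu'-\mu)\Big\|^2\le2bH^2\Big(2C_0+\mathbb E\Big[\Big\|\frac1n\sum_j\zeta_j\otimes\zeta_j\Big\|_{\rm op}\,\Big|\,\mathcal F,Y\Big]\Big).\tag{21}$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If independent $N\times N$ matrices satisfy $0\le X_j\le\beta I$ and $\sum_j\mathbb EX_j\le\lambda I$, then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|_{\rm op}\ge t\Big)\le N(e\lambda/t)^{t/\beta}\qquad(t\ge e\lambda).$$
Apply it given $\mathcal F$, with $N\lesssim n$, $\beta=b/n\lesssim n^\varepsilon$ and $\lambda=2C_0$. It shows that the parenthesis in (21) is $\prec n^\varepsilon$.

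By (17), the mean of (21) is $\prec n^\varepsilon b\eta/n$. Since $\varepsilon$ is arbitrary, this and (20) show that (19) has mean square $\prec R^m\eta/n$.

Conditioning (19) on $Y$ alone can only decrease its mean square. Sum over $l$, add the remainder from Lemma 13, and use (16). We obtain
$$\mathbb E\|\mathbb E[C_R\mid Y]-I\|^2\prec\frac{R^m\eta_R}{n}+\frac{R^{2m+2}}{n^2}\lesssim\frac{R^{2m+2}}{n^2},$$
because $R^m\lesssim n$ and $3m\le2m+2$. ∎

### G.5 Construction of the coupling

Let $G''$ be another independent copy of $G$, and set $F''=\sqrt{1-\delta}\,F'+\sqrt\delta\,G''$. Then $\mathbb E\|F''-F\|^2\lesssim n^{-2}$.

Define $Y_R''$ from $F''$ as $Y_R$ was defined from $F'$. Let $\mathcal H_R$ be its relative entropy with respect to the standard Gaussian law. Since $\mathbb E[C_R\mid Y_R]$ is a Stein kernel of $Y_R$, Theorem 2 and Lemma 15 give
$$\mathcal H_R\prec R^{2m+2}/n^2 .$$

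Let $R_*$ be the power of two in $[n^{1/m},2n^{1/m})$. We couple the blocks $R=1,2,4,\dots,R_*$ successively, as in Talagrand (1996). Given the earlier blocks of $Y''_{R_*}$, couple the conditional law of block $R$ optimally with a standard Gaussian vector. The Gaussian vectors so obtained are independent. By Theorem 3 and the chain rule for relative entropy, the mean squared error in block $R$ is at most $2\mathcal H_R$.

Now multiply each coordinate of degree $k$ by $\lambda_{L,k}^{1/2}$. By Lemma 11, this multiplies the squared error in block $R$ by $O(R^{-m-3})$. By (11) and Lemma 11, the degrees $k\ge2R_*$ of $F''$ and $G$ have mean squared norm $\prec R_*^{-3}$. Altogether,
$$d_{W_2}(F,G)^2\prec\frac1{n^2}+R_*^{-3}+\sum_{R\le R_*}\frac{R^{m-1}}{n^2}.$$
The right side is $\prec n^{-2}$ for $m=1$ and $\prec n^{-3/2}$ for $m=2$. This completes the proof of Theorem 6. ∎

## Appendix H. Proof of Theorem 7

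We return to general $\sigma_w$ and $\sigma_b$, and work on $\mathbb S$ or on $B$.

**Moment bounds.** For every $q<\infty$, the $W^{\nu,q}$ norms of all preactivations and activations have finite moments of every order. This holds uniformly in $n$, and also for the infinite-width fields. It is clear for the first preactivation, which is affine. The chain rule and Hölder's inequality pass the property from $z$ to $\tau\circ z$.

In the next layer, each derivative of order at most $\nu$ is conditionally Gaussian at almost every point. Its variance is at most $\sigma_b^2$ plus $\sigma_w^2$ times the mean square, empirical or exact, of the same derivative of the activations. Jensen's inequality completes the induction.

**Truncation.** Let $\varphi=\tau\circ z$ with $z\sim\mathcal N(0,K_l)$, and put $\bar\varphi=\varphi\,\mathbf 1\{\|\varphi\|_{H^\nu}\le n^\varepsilon\}$. Then $\mathbb E\|\varphi-\bar\varphi\|^2=O(n^{-2})$. Truncation subtracts from each of $\Sigma$ and $\hat\Sigma$ a positive operator with this expected trace. Hence $e(\varphi)\le e(\bar\varphi)+O(n^{-1})$.

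**Part (i).** The law of $\bar\varphi$ is invariant under the orthogonal group, so (4) applies, with $\mathbb E\|P_k\bar\varphi\|^2=N_k\lambda_k$. Also $\|\bar\varphi^{>k-1}\|^2\lesssim n^{2\varepsilon}(1+k)^{-2\nu}$ almost surely. Taking $R=n^{1/m}$ gives
$$e(\bar\varphi)^2\lesssim n^{2\varepsilon}\Big(R^{-2\nu}+\frac1n\sum_{k\le R}(1+k)^{m-1-2\nu}\Big)\lesssim n^{3\varepsilon-\min\{1,\,2\nu/m\}} .$$
Lemma 8 gives the result, since $\varepsilon$ is arbitrary.

**Part (ii), upper bound.** Let $\Pi$ be the projection in $L^2(B)$ on polynomials of degree at most $R$. It has rank $O(R^d)$, and Jackson's inequality gives $\|f-\Pi f\|\lesssim R^{-\nu}\|f\|_{H^\nu}$. The double sum in (3) is at most
$$\sum_i\mu_i^{-1}\mathbb E[\bar\varphi_i^2\|\bar\varphi\|^2]\lesssim n^{2\varepsilon}R^d .$$
Hence $e(\bar\varphi)^2\lesssim n^{2\varepsilon}(R^{-2\nu}+R^d/n)$. Take $R=n^{1/(2\nu+d)}$ with $\nu$ large. Lemma 8 then gives the rate $n^{-1/2+\varepsilon}$ in $L^2(B)$, for every $\varepsilon>0$.

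For sufficiently large $\nu$, Sobolev embedding and interpolation give $\|f\|_{C^k}\lesssim\|f\|^{1-\varepsilon}\|f\|_{H^\nu}^\varepsilon$. Apply this to $F-G$ under an optimal coupling in $L^2(B)$. Hölder's inequality and the moment bounds above give the same exponent in $C^k(B)$.

**Part (ii), optimality.** Let $B$ be the unit ball, $L=1$, $\sigma_w=1$ and $\sigma_b=0$. Take $\tau(t)=e^{-1/(t-1)}$ for $t>1$, and $\tau(t)=0$ otherwise. For large $n$, choose $x_n\in B$ with $\mathbb P(|x_n|Z>1)=1/n$, where $Z\sim\mathcal N(0,1)$.

Then $F(x_n)=0$ with probability $(1-1/n)^n\ge1/4$. Every coupling therefore satisfies
$$\mathbb E|F(x_n)-G(x_n)|\ge\mathbb E\big[|G(x_n)|\,\mathbf 1\{F(x_n)=0\}\big]\gtrsim\sqrt{\mathrm{Var}\,G(x_n)} .$$
For each $\alpha>0$, the Gaussian tail asymptotics give
$$\mathrm{Var}\,G(x_n)\ge\tau(1+\alpha)^2\,\mathbb P(|x_n|Z>1+\alpha)=n^{-(1+\alpha)^2+o(1)} .$$
Evaluation at $x_n$ is 1-Lipschitz on $C^k(B)$, so the Wasserstein distance there is at least $n^{-1/2-o(1)}$. ∎
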